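\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\ER}{ER}
\DeclareMathOperator{\CATE}{CATE}
\DeclareMathOperator{\PEHE}{PEHE}
\DeclareMathOperator{\IPM}{IPM}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Risk Bounds for Representation Balancing\\ in Survival Causal Inference}
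\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival models for the Conditional Average Treatment Effect (CATE) are often trained on the censored likelihood, but they are judged by the mean squared error of the CATE, known as the PEHE. Abraich, Guilloux and Hanczar bounded the PEHE by $4/\eta^2$ times the sum of the excess risks of the two arms, where $\eta$ is a lower bound on the probability of being uncensored at the horizon. We determine the best constant in this inequality for every data distribution, up to a universal factor. It lies between $M/12$ and $3M$, where $M$ is the largest ratio, before the horizon, of the survival function of the event to that of the censoring. The factor $3$ is optimal, $M$ can stay bounded as $\eta\to0$, and the best constant depending only on $\eta$ is exactly $1/\eta$. Without any overlap or positivity assumption, we then find the order of the largest PEHE compatible with a given factual excess risk, and we prove a matching minimax bound. We also obtain a representation balancing bound that is free of $\eta$. Its empirical version has a remainder of order $1/n$.
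\end{abstract}

\section{Introduction}

In many clinical studies the outcome is a survival time, and the benefit of a treatment for a patient is the gain in the probability of surviving to a given horizon. As a function of the patient's features, this gain is the Conditional Average Treatment Effect (CATE). Observational data hide it in two ways: each patient receives only one of the treatments, and follow-up may end before the event.

A common approach is to fit both survival functions by the censored likelihood, through a representation in which the two groups look alike. To justify it, one has to show that a small excess risk for the likelihood forces a small mean squared error (PEHE) for the CATE. Abraich, Guilloux and Hanczar \cite[Theorem 3.5]{survcaus} proved that
\begin{equation}\label{eq:old}
\PEHE(f)\le \frac{4}{\eta^2}\,\{\ER(f_0)+\ER(f_1)\},
\end{equation}
where $\ER(f_t)$ is the excess risk in arm $t$ and every individual remains uncensored up to the horizon with probability at least $\eta$. They then bounded each excess risk by a weighted factual excess risk and an Integral Probability Metric (IPM), and passed to empirical quantities with a remainder of order $n^{-3/8}$.

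Every term of the resulting bound carries the factor $\eta^{-2}$. This factor grows quickly with the horizon, and it is infinite when some individuals cannot be followed that long. We show that $\eta$ is not the relevant quantity. Censoring is costly only where it removes patients faster than the event does.

\paragraph{Contributions.}
\begin{itemize}
\item We characterize the distributions for which an inequality of the form \eqref{eq:old} holds, and we give its best constant for each of them up to a universal factor. In particular $4/\eta^2$ can be replaced by $1/\eta$, and by no smaller function of $\eta$ (see Section \ref{sec:problem}).
\item With no assumption of overlap or of censoring positivity, we compute the largest PEHE compatible with a given weighted factual excess risk, again up to a universal factor (see Section \ref{sec:weights}). The same formula gives matching upper and lower bounds for estimation (see Section \ref{sec:mle}).
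\item We prove a balancing bound on the PEHE with a numerical constant. It compares each at-risk population with the whole population weighted by the \emph{square of the fitted survival function}. Its empirical version allows bounded weights fitted on the observed risk sets and has a remainder of order $1/n$ (see Sections \ref{sec:balance} and \ref{sec:loss}).
\end{itemize}

\section{Related works}

Bounds on the PEHE by a factual risk and an IPM are due to Shalit et al.\ \cite{shalit} and, with weights, to Johansson et al.\ \cite{johansson}. Chapfuwa et al.\ \cite{chapfuwa} brought the method to survival outcomes. The passage from the censored likelihood to the PEHE is the contribution of \cite{survcaus}, and \cite{tv} sketches an extension to time-varying treatments.

The other closest work is SurvITE, by Curth, Lee and van der Schaar \cite{survite}. They introduced the balancing of the at-risk population at each time, allowed non-invertible representations, and bounded the risk of each discrete hazard. They also observed that, if all earlier hazards are known exactly, the squared error of the survival function weights individuals by their squared survival probability. They left the choice of a target population unresolved in general, and balanced towards the baseline population. We prove that the squared weight is valid with no condition on earlier hazards, and that it may be computed from the fitted model.

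A different line of work estimates the CATE from pseudo-outcomes or orthogonal losses \cite{cui,frauen,sun}. It relies on estimates of the propensity score and of the censoring law. It either assumes that they are bounded away from zero, as in the recent error bounds of \cite{sun}, or reweights the target loss towards regions of good overlap \cite{frauen}. We keep the unweighted PEHE and estimate neither function.

The censored likelihood is known to be a proper score \cite{rindt,jonkers}, and the hazard form of its Kullback--Leibler divergence is classical \cite{hjort}. Hellinger rates for neural survival models are given in \cite{nfm}. For the Kaplan--Meier estimator on the whole line, Chen and Lo \cite{chenlo} found necessary and sufficient conditions for each rate of convergence, which also compare the tails of the event and of the censoring. In form, our criterion resembles Muckenhoupt's condition for Hardy inequalities \cite{muck}. Without censoring, distribution-dependent constants in Pinsker's inequality were found in \cite{ow}.

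\section{Problem Statement and Background}\label{sec:problem}

\subsection{Notations and context}

We keep the notation of \cite{survcaus} where possible. An individual has features $X\in\mathcal X\subset\mathbb R^d$, a treatment $T\in\{0,1\}$, and potential survival and censoring times $Y(t)$ and $C(t)$. The data are $n$ independent copies of $(X,T,Y^c,\delta)$, where $Y^c=Y(T)\wedge C(T)$ and $\delta=\one\{Y(T)\le C(T)\}$.

\begin{assumption}\label{ass:main}
$\{Y(0),Y(1),C(0),C(1)\}\indep T\mid X$, and $Y(t)\indep C(t)\mid X$ for $t=0,1$.
\end{assumption}

This assumption is in force throughout. Given $X=x$, the time $Y(t)$ has a density $f^\star_t(x,\cdot)$ on $(0,\infty)$, a survival function $\bar F^\star_t(x,\cdot)$ and a hazard $\lambda^\star_t=f_t^\star/\bar F^\star_t$. The censoring law is arbitrary. We write
\[
\bar H^\star_t(x,u)=\PP(C(t)>u\mid X=x),\qquad \pi_t(x)=\PP(T=t\mid X=x),
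\]
and we allow both functions to vanish. A \emph{hypothesis} is any pair $f=(f_0,f_1)$ of conditional densities, with survival functions $\bar F_t$ and hazards $\lambda_t$. In ratios, $0/0=0$ and $a/0=\infty$ for $a>0$.

\subsection{Problem formulation}

We allow the horizon to be averaged. Let $\mu$ be a probability measure on $(0,\infty)$, and let $\bar\mu(u)=\mu((u,\infty))$.

\begin{definition}
Put $\CATE(f,x,y)=\bar F_1(x,y)-\bar F_0(x,y)$ and
\[
\PEHE(f)=\E\int\big[\CATE(f,X,y)-\CATE(f^\star,X,y)\big]^2\,\mu(dy).
\]
\end{definition}

The PEHE in \eqref{eq:old} is the case of a \emph{fixed horizon}: $\mu$ is the point mass at some $\tau$, and $\bar H_t^\star(x,u)\ge\eta$ for all $x$, $t$ and $u<\tau$. A uniform $\mu$ gives, up to normalization, the integrated squared error used in the experiments of \cite{survcaus}.

The loss is $L(x,y,\delta,f_t)=-\delta\log f_t(x,y)-(1-\delta)\log\bar F_t(x,y)$. Given $X=x$, its expected excess over $f_t^\star$ is the Kullback--Leibler divergence $\KL_x(f^\star_t\|f_t)$ between the laws $P^\star$ and $P$ that $f_t^\star$ and $f_t$ give to the censored observation.\footnote{If follow-up is stopped at $\tau$, replace $C(t)$ by $C(t)\wedge\tau$. The individuals still at risk at $\tau$ then count as censored at $\tau$. Their contribution is not written in the integrals of \cite[Appendix A]{survcaus}, but it has to be kept, since the divergence can be negative without it.} The excess risk is $\ER(f_t)=\E\KL_X(f_t^\star\|f_t)$. We also use the squared Hellinger distance $\Hel_x(f^\star_t,f_t)=\int(\sqrt{dP}-\sqrt{dP^\star})^2$, which is at most $\KL_x(f^\star_t\|f_t)$.

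The error on the hazard at $(x,u)$ is measured by
\[
k_t=\lambda_t^\star\log\frac{\lambda^\star_t}{\lambda_t}-\lambda^\star_t+\lambda_t,
\qquad
h_t=\big(\sqrt{\lambda_t}-\sqrt{\lambda^\star_t}\big)^2 .
\]
Both are set to $0$ where $\bar F_t\bar F_t^\star=0$. We have $h_t\le k_t$, because $\log s\ge2(1-s^{-1/2})$.

When $(x,t)$ is fixed we drop it, and we write $S$, $S^\star$, $G$ for $\bar F_t(x,\cdot)$, $\bar F^\star_t(x,\cdot)$, $\bar H^\star_t(x,\cdot)$. We also put $\Delta=S-S^\star$ and $m=\min(S,S^\star)$. Then (see Appendix \ref{app:3})
\begin{equation}\label{eq:div}
\KL_x\ge\int_0^\infty G\,S^\star k\,du,\qquad \Hel_x\ge\int_0^\infty G\sqrt{SS^\star}\,h\,du .
\end{equation}
The likelihood therefore gives weight $GS^\star$ to an error on the hazard. The next lemma shows that weight $S^{\star2}$, or even $m^2$, is enough to control the survival function.

\begin{lemma}[Pinsker-type inequalities]\label{lem:pinsker}
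For all $y\ge0$ and $U\in[0,\infty]$,
\begin{align}
\Delta(y)^2&\le\frac12\int_0^yS^\star k\,du,\label{eq:p1}\\
\tfrac12\Delta_+(y)^2+\Delta_-(y)^2&\le\int_0^yS^{\star2}k\,du,\label{eq:p2}\\
\Delta(y)^2&\le2\e\int_0^{y\wedge U}m^2h\,du+\e\,m(U)^2\,\one\{y>U\}.\label{eq:p3}
\end{align}
Here $\Delta_\pm$ are the positive and negative parts of $\Delta$, and $\e=\exp(1)$.
\end{lemma}

Inequality \eqref{eq:p1} is the usual Pinsker inequality written with hazards. The other two gain a second survival factor, and this is what removes $\eta$.

Let $K^\star$ be the smallest constant $K$ such that $\PEHE(f)\le K\{\ER(f_0)+\ER(f_1)\}$ for all hypotheses $f$, with $K^\star=\infty$ if there is none. Define
\[
M=\esssup_x\,\max_t\,\sup_{u\ge0}\frac{\bar\mu(u)\bar F^\star_t(x,u)}{\bar H^\star_t(x,u)},
\qquad
M_0=\esssup_x\,\max_t\,\sup_{u\ge0}\frac{\bar\mu(u)}{\bar H^\star_t(x,u)} .
\]

\begin{theorem}[Optimal risk bound for the PEHE]\label{thm:main}
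For every data distribution and every $\mu$,
\[
\frac{M}{12}\le K^\star\le\min\{3M,\;M_0\}.
\]
Both upper bounds are sharp:
\begin{enumerate}
\item[(a)] For every $\mu$ and every censoring law that does not depend on $(x,t)$, the supremum of $K^\star$ over $f^\star$ equals $M_0$.
\item[(b)] For a fixed horizon, the supremum of $K^\star$ over the distributions with $M=1$ equals $3$.
\end{enumerate}
\end{theorem}

An inequality of the form \eqref{eq:old} thus holds if and only if $M<\infty$. In the setting of \eqref{eq:old} we have $M_0\le1/\eta$, so
\begin{equation}\label{eq:new}
\PEHE(f)\le\min\Big\{3M,\frac1\eta\Big\}\,\{\ER(f_0)+\ER(f_1)\}.
\end{equation}
By (a), no smaller function of $\eta$ can replace $1/\eta$. Any bound on the excess risks, such as \cite[Theorem 4.4]{survcaus}, can be inserted in \eqref{eq:new} under its original hypotheses. If $\bar F_t^\star\le\bar H^\star_t$, the constant is at most $3$ at every horizon, however small $\eta$ is. The proofs for this section are in Appendix \ref{app:3}.

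\section{Bounding the PEHE by Factual Excess Risks}\label{sec:bounds}

The excess risk $\ER(f_t)$ averages over the whole population, including the individuals who did not receive treatment $t$. We now turn to bounds in terms of factual outcomes only. They are proved in Appendix \ref{app:4}.

\subsection{Importance-reweighing}\label{sec:weights}

For a weight $w(x,t)\ge0$ with $\E\,w(X,T)<\infty$, the weighted factual excess risk and its Hellinger counterpart are
\[
\ER^w(f)=\E\big[w(X,T)\KL_X(f^\star_T\|f_T)\big],\qquad
\Hel^w(f)=\E\big[w(X,T)\Hel_X(f^\star_T,f_T)\big].
\]
Their relation to the PEHE is governed by two functions,
\[
q_t(x,u)=\bar\mu(u)\,\bar F_t^\star(x,u)^2,\qquad
r_t(x,u)=\pi_t(x)\,\bar F^\star_t(x,u)\,\bar H^\star_t(x,u).
\]
The first is the order of the squared error that a wrong hazard after time $u$ can cause. The second equals $\PP(T=t,\,Y^c>u\mid X=x)$, the probability that the data carry any information on that hazard. Both are set to $0$ at $u=\infty$.

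\begin{definition}
For $\gamma\ge0$ and $\varepsilon\ge 0$, let
\[
\Gamma^w_\gamma(x)=\max_t\,\sup_{u\ge0}\big(q_t(x,u)-\gamma\,w(x,t)\,r_t(x,u)\big)_+,
\qquad
\Theta^w(\varepsilon)=\inf_{\gamma\ge0}\big\{\gamma\varepsilon+\E\,\Gamma^w_\gamma(X)\big\}.
\]
For $w\equiv1$ we write $\ER^1$, $\Hel^1$, $\Gamma_\gamma$ and $\Theta$.
\end{definition}

The function $\Theta^w$ is concave and nondecreasing, with values in $[0,1]$. We set $\Theta^w(\infty)=1$.

\begin{theorem}[Largest PEHE at a given factual excess risk]\label{thm:modulus}
For every data distribution, every $\mu$, every weight $w$ and every hypothesis $f$,
\[
\PEHE(f)\le8\e\,\Theta^w\big(\Hel^w(f)\big)\le8\e\,\Theta^w\big(\ER^w(f)\big).
\]
If the law of $X$ has no atoms, then for every $\varepsilon>0$,
\[
\frac1{16}\,\Theta^w(\varepsilon)\le\sup\big\{\PEHE(f):\ER^w(f)\le\varepsilon\big\}\le8\e\,\Theta^w(\varepsilon).
\]
\end{theorem}

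For atomless $X$, a vanishing factual excess risk therefore forces a vanishing PEHE exactly when $\Theta^w(0+)=0$. For a simple sufficient condition, let $\rho(x)$ be the largest number such that $r_t(x,u)\ge\rho(x)q_t(x,u)$ for all $t$ and $u$. Then $\Gamma_\gamma\le\one\{\rho<1/\gamma\}$, so $\Theta(0+)=0$ as soon as $\rho(X)>0$ almost surely. If $\PP(\rho(X)<s)\le cs^\kappa$ for all $s>0$, the choice $\gamma=\varepsilon^{-1/(1+\kappa)}$ gives $\Theta(\varepsilon)\le(1+c)\,\varepsilon^{\kappa/(1+\kappa)}$.

\subsection{Balanced representation learning}\label{sec:balance}

The lower bound of Theorem \ref{thm:modulus} ranges over all hypotheses. A smaller bound requires some regularity of the error, so that individuals at risk are informative about those who are not. Let $\phi:\mathcal X\to\mathcal Z$ be a measurable representation, and let $\mathcal L$ be a class of bounded measurable functions on $\mathcal Z$. For finite measures, put
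\[
\IPM_{\mathcal L}(P,Q)=\sup_{g\in\mathcal L}\Big|\int g\,dP-\int g\,dQ\Big| .
\]
Typical choices of $\mathcal L$ are the unit ball of a reproducing kernel Hilbert space with bounded kernel and the bounded Lipschitz ball. In this subsection and the next, hypotheses satisfy $\bar F_t>0$ at all finite times.

\begin{assumption}\label{ass:smooth}
There is a measurable $B:[0,\infty)\to[0,\infty)$ such that, for $t=0,1$ and almost every $u$, we have $h_t(\cdot,u)=B(u)\,g_{t,u}\circ\phi$ for some $g_{t,u}\in\mathcal L$.
\end{assumption}

This is an analogue for hazards of the regularity conditions in \cite{survcaus,survite}. It does not involve the censoring law or the propensity score.

We use bounded weights $v_t(x,u)\ge0$ that may depend on time, with excess risk
\[
\ER^v(f)=\sum_t\E\int_0^\infty (v_t\,r_t\,k_t)(X,u)\,du .
\]
The corresponding loss is given in \eqref{eq:loss} below. We also allow measurable trimming times $U_t(x)\in[0,\infty]$, a time-dependent form of the trimming of \cite{crump}. The choice $U_t\equiv\infty$ means no trimming. Define two measures on $\mathcal Z$ by
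\begin{align*}
P_{t,u}(E)&=\E\big[\one\{\phi(X)\in E\}\;\bar\mu(u)\,\bar F_t(X,u)^2\,\one\{u<U_t(X)\}\big],\\
Q_{t,u}(E)&=\E\big[\one\{\phi(X)\in E\}\;v_t(X,u)\,\one\{T=t,\ Y^c>u\}\big].
\end{align*}
The target $P_{t,u}$ uses only the features and the fitted model. The measure $Q_{t,u}$ is the weighted population observed at risk. The price of trimming is
\[
\mathrm{Tr}(x)=\frac12\sum_t\bar\mu(U_t(x))\,\bar F_t(x,U_t(x))^2 .
\]

\begin{theorem}[Balancing bound]\label{thm:balance}
Under Assumption \ref{ass:smooth}, for all $v$ and $U$,
\begin{equation}\label{eq:balance}
\PEHE(f)\le4\e\,\Big\{\ER^v(f)+\sum_t\int_0^\infty B(u)\IPM_{\mathcal L}(P_{t,u},Q_{t,u})\,du+\E\,\mathrm{Tr}(X)\Big\}.
\end{equation}
The infimum over $v$ and $U$ of the term in braces is at most $16\,\Theta(\ER^1(f))$.
\end{theorem}

Integrals of the IPM are read as upper integrals if necessary. No positivity constant appears in \eqref{eq:balance}. An individual who cannot be at risk at time $u$ only has to be matched, in the representation, by individuals who are, and the matches may change with $u$. By the last statement, the optimized bound is never worse in order than that of Theorem \ref{thm:modulus}.

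\subsection{Derivation of the loss}\label{sec:loss}

Let $\mathcal H$ be a countable class of hypotheses, for instance networks with parameters of finite precision. Fix numbers $p(f)>0$ with $\sum_{f\in\mathcal H}p(f)\le1$. Let $\mathcal F_u$ be generated by all the pairs $(X_j,T_j)$ and by the events and censorings observed up to time $u$.

To each $f\in\mathcal H$ we attach $(\mathcal F_u)$-predictable weights $v_1(u),\dots,v_n(u)\in[0,W]$, where $W>0$ is a constant. Any Borel function of $u$, of the pairs $(X_j,T_j)$ and of the risk set $\{j:Y_j^c\ge u\}$ is predictable. The weights may therefore be chosen to minimize the empirical IPM at each time. With these weights held fixed, the empirical risk of a hypothesis $g$ with hazards $\lambda^g_t$ is
\begin{equation}\label{eq:loss}
\widehat R^v(g)=\frac1n\sum_{i=1}^n\Big[-\delta_i\,v_i(Y_i^c)\log\lambda^g_{T_i}(X_i,Y_i^c)+\int_0^{Y_i^c}v_i(u)\,\lambda^g_{T_i}(X_i,u)\,du\Big].
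\end{equation}
For $v_i\equiv1$ this is the empirical mean of $L$. Let $\widehat P_{t,u}$ be the empirical version of $P_{t,u}$, and let $\widehat Q_{t,u}$ put mass $n^{-1}v_i(u)\one\{T_i=t,\,Y_i^c\ge u\}$ at each $\phi(X_i)$.

\begin{theorem}[Empirical balancing bound]\label{thm:emp}
Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, the following holds for all $f\in\mathcal H$, all trimming times, and all $(\phi,B)$ that satisfy Assumption \ref{ass:smooth} for $f$:
\begin{align*}
\frac{\PEHE(f)}{18}\le{}&\widehat R^v(f)-\widehat R^v(f^\star)
+\sum_t\int_0^\infty B(u)\IPM_{\mathcal L}(\widehat P_{t,u},\widehat Q_{t,u})\,du\\
&+\frac1n\sum_{i=1}^n\mathrm{Tr}(X_i)+\frac{2W+1}{n}\log\frac{2}{\alpha\,p(f)} .
\end{align*}
\end{theorem}

The remainder has order $1/n$, against $\eta^{-2}n^{-3/8}$ in \cite{survcaus}. We need bounded weights and a countable class for this. In exchange, there is no moment condition on the loss and no complexity term for the weights, and the proof does not use the convergence of the empirical IPM. The unknown term $\widehat R^v(f^\star)$ may be replaced by the infimum of $\widehat R^v$ over any class containing $f^\star$. Given $B$, the right-hand side is then a function of the data and can serve as a training objective.

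\section{The Maximum Likelihood Estimator}\label{sec:mle}

Theorem \ref{thm:modulus} converts any Hellinger rate into a rate for the PEHE. The next result shows that $\Theta$ also limits every other method, even one that knows the propensity score and the censoring law. For a finite class $\mathcal H$, let $\hat f$ minimize $\sum_iL(X_i,Y_i^c,\delta_i,f_{T_i})$ over $\mathcal H$. We write $\E_g$ and $\PEHE_g$ when $f^\star$ is replaced by $g$, with the law of $(X,T)$ and the censoring law unchanged.

\begin{theorem}\label{thm:mle}
Fix a data distribution and $\mu$, and let $\Theta$ be the associated function.
\begin{enumerate}
\item[(a)] For every class $\mathcal H$ of at most $N$ hypotheses,
\[
\E\PEHE(\hat f)\le8\e\,\Theta\Big(\min_{f\in\mathcal H}\ER^1(f)+\frac{2\log N}{n}\Big).
\]
\item[(b)] Suppose that the law of $X$ has no atoms. For all $n\ge1$ and $N\ge3$, there is a class $\mathcal H\ni f^\star$ of at most $N$ hypotheses such that
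\[
\frac1{100}\,\Theta\Big(\frac{\log N}n\Big)\le\inf_{\tilde f}\max_{g\in\mathcal H}\E_g\PEHE_g(\tilde f)
\le\max_{g\in\mathcal H}\E_g\PEHE_g(\hat f)\le32\e\,\Theta\Big(\frac{\log N}n\Big).
\]
The infimum is over all estimators of the CATE.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:5}.

\section{Examples}

\paragraph{The simulation design of SurvCaus.}
The nonlinear scheme of \cite{survcaus} has $\bar F_t^\star(x,y)=\exp[-(ay)^2\e^{s(x)+\epsilon t}]$, with $|s|\le1$ and $\epsilon>0$, and exponential censoring with some rate $c$. At horizon $\tau$ the constant in \eqref{eq:old} is $4\e^{2c\tau}$. In contrast, for every $\mu$,
\[
M\le\sup_{u\ge0}\exp(cu-a^2u^2/\e)=\exp\big(\e c^2/(4a^2)\big).
\]
For $a=1$ and $c=1/2$, we get $K^\star\le3.6$ at all horizons. The constant in \eqref{eq:old} exceeds $80$ at $\tau=3$ and is unbounded in $\tau$.

\paragraph{Staggered entry.}
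Let the censoring be uniform on $(0,\tau)$, so that $\eta=0$. If $\mu$ is uniform on $(0,\tau)$, then $M_0=1$ and $\PEHE(f)\le\ER(f_0)+\ER(f_1)$. At the fixed horizon $\tau$, letting $u\uparrow\tau$ in the definition of $\Gamma_\gamma$ gives $\Theta(0+)\ge\E\max_t\bar F^\star_t(X,\tau)^2$. If this is positive and $X$ has no atoms, then no bound on the PEHE at $\tau$ can vanish with the factual excess risk.

\paragraph{Proportional censoring.}
Let $X$ have no atoms, and let $\pi_t=1/2$, $\bar F^\star_t(x,u)=\e^{-u}$ and $\bar H^\star_t(x,u)=\e^{-\theta u}$. At a fixed horizon $\tau$ we have $q_t=(2r_t)^{2/(1+\theta)}$ on $[0,\tau)$. Lemma \ref{lem:dual} then gives
\[
\Theta(\varepsilon)=(2\varepsilon)^{\min\{1,\,2/(1+\theta)\}}\qquad\text{for }\e^{-(1+\theta)\tau}<2\varepsilon\le1 .
\]
A linear bound holds uniformly in the horizon exactly when $\theta\le1$, that is, when at most half of the population is censored.

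\section{Conclusion and discussion}

The censored likelihood controls the PEHE through a comparison of two quantities: the squared survival probability and the probability of being observed at risk. This comparison determines, up to universal factors and for each distribution, the best constant in the inequality of \cite{survcaus} and the largest PEHE at a given factual excess risk. It also identifies a population towards which the risk sets can be balanced.

Some limits remain. We have not optimized the constants in the lower bounds. Assumption \ref{ass:smooth} differs from the regularity condition of \cite{survcaus} and, like it, cannot be checked from data. It is used only in Theorems \ref{thm:balance} and \ref{thm:emp}. Finally, we have not tested the objective of Section \ref{sec:loss} numerically.

\begin{thebibliography}{99}

\bibitem{survcaus} A.~Abraich, A.~Guilloux and B.~Hanczar. SurvCaus: Representation balancing for survival causal inference. arXiv:2203.15672, 2022.

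\bibitem{shalit} U.~Shalit, F.~D. Johansson and D.~Sontag. Estimating individual treatment effect: generalization bounds and algorithms. In \emph{ICML}, 2017.

\bibitem{johansson} F.~D. Johansson, U.~Shalit, N.~Kallus and D.~Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. arXiv:2001.07426, 2020.

\bibitem{chapfuwa} P.~Chapfuwa, S.~Assaad, S.~Zeng, M.~Pencina, L.~Carin and R.~Henao. Survival analysis meets counterfactual inference. arXiv:2006.07756, 2020.

\bibitem{tv} A.~Abraich. TV-SurvCaus: Dynamic representation balancing for causal survival analysis. arXiv:2505.01785, 2025.

\bibitem{survite} A.~Curth, C.~Lee and M.~van der Schaar. SurvITE: Learning heterogeneous treatment effects from time-to-event data. In \emph{NeurIPS}, 2021.

\bibitem{cui} Y.~Cui, M.~R. Kosorok, E.~Sverdrup, S.~Wager and R.~Zhu. Estimating heterogeneous treatment effects with right-censored data via causal survival forests. \emph{J. R. Stat. Soc. B}, 85:179--211, 2023.

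\bibitem{frauen} D.~Frauen, M.~Schr\"oder, K.~Hess and S.~Feuerriegel. Orthogonal survival learners for estimating heterogeneous treatment effects from time-to-event data. arXiv:2505.13072, 2025.

\bibitem{sun} Y.~Sun, J.~Kang and Y.~Li. Estimating heterogeneous treatment effects with survival outcomes via a deep survival learner. arXiv:2604.10398, 2026.

\bibitem{rindt} D.~Rindt, R.~Hu, D.~Steinsaltz and D.~Sejdinovic. Survival regression with proper scoring rules and monotonic neural networks. In \emph{AISTATS}, 2022.

\bibitem{jonkers} J.~Jonkers, G.~Van Wallendael, L.~Duchateau and S.~Van Hoecke. Proper scoring rules for right-censored survival data. arXiv:2606.06393, 2026.

\bibitem{hjort} N.~L. Hjort. On inference in parametric survival data models. \emph{Int. Stat. Rev.}, 60:355--387, 1992.

\bibitem{nfm} R.~Wu, J.~Qiao, M.~Wu, W.~Yu, M.~Zheng, T.~Liu, T.~Zhang and W.~Wang. Neural frailty machine: Beyond proportional hazard assumption in neural survival regressions. arXiv:2303.10358, 2023.

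\bibitem{chenlo} K.~Chen and S.-H. Lo. On the rate of uniform convergence of the product-limit estimator: strong and weak laws. \emph{Ann. Statist.}, 25:1050--1087, 1997.

\bibitem{muck} B.~Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.}, 44:31--38, 1972.

\bibitem{ow} E.~Ordentlich and M.~J. Weinberger. A distribution dependent refinement of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory}, 51:1836--1840, 2005.

\bibitem{crump} R.~K. Crump, V.~J. Hotz, G.~W. Imbens and O.~A. Mitnik. Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96:187--199, 2009.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{rudin} W.~Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.

\bibitem{vdg} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.}, 23:1779--1801, 1995.

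\bibitem{fh} T.~R. Fleming and D.~P. Harrington. \emph{Counting Processes and Survival Analysis}. Wiley, 1991.

\bibitem{bc} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\end{thebibliography}

\appendix

\section{Details for Section \ref{sec:problem}}\label{app:3}

\subsection{Divergences and Pinsker-type inequalities}

Fix $(x,t)$ and let $\zeta=\inf\{u:m(u)=0\}\in(0,\infty]$. On compact subintervals of $[0,\zeta)$, both survival functions are positive and absolutely continuous, and both hazards are integrable. There we put $\varrho=S/S^\star$, so that $(\log\varrho)'=\lambda^\star-\lambda$. We write $\kl(a,b)$ for the Kullback--Leibler divergence between Bernoulli laws with parameters $a$ and $b$.

\paragraph{Proof of \eqref{eq:div}.}
As in \cite{rindt}, we condition on the censoring time. Given $C=c$, the observation has density $f^\star$ on $[0,c]$ and an atom of mass $S^\star(c)$. Let $\KL(c)$ and $\Hel(c)$ be the divergences between this law and its analogue for $f$. The likelihood ratio is the same function of $(Y^c,\delta)$ for every $c$. Hence $\KL_x=\E\KL(C)$ and $\Hel_x=\E\Hel(C)$.

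For $c<\zeta$ we have
\[
\KL(c)=\int_0^cf^\star\log\frac{f^\star}{f}\,du-S^\star(c)\log\varrho(c),\qquad
\Hel(c)=2-2\int_0^c\sqrt{ff^\star}\,du-2\sqrt{SS^\star}(c).
\]
Substitute $f=\lambda S$ and $f^\star=\lambda^\star S^\star$, and use
\[
(S^\star\log\varrho)'=S^\star(\lambda^\star-\lambda-\lambda^\star\log\varrho),\qquad
(\sqrt{SS^\star})'=-\tfrac12(\lambda+\lambda^\star)\sqrt{SS^\star}.
\]
This gives, with the value $+\infty$ allowed,
\begin{equation}\label{eq:stopped}
\KL(c)=\int_0^cS^\star k\,du,\qquad\Hel(c)=\int_0^c\sqrt{SS^\star}\,h\,du .
\end{equation}
Both divergences are nondecreasing in $c$ by data processing. So for $c\ge\zeta$ they are at least the integrals over $[0,\zeta)$. Fubini's theorem now gives \eqref{eq:div}. \qed

\paragraph{Proof of \eqref{eq:p1} and \eqref{eq:p2}.}
First let $y<\zeta$. By data processing and Pinsker's inequality \cite{tsybakov}, $\KL(y)\ge\kl(S^\star(y),S(y))\ge2\Delta(y)^2$. Together with \eqref{eq:stopped}, this is \eqref{eq:p1}.

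For \eqref{eq:p2}, let $\Phi=S^{\star2}(\varrho^2-1-2\log\varrho)$. Then $\Phi(0)=0$ and, almost everywhere,
\[
\Phi'=2S^{\star2}\big(\lambda-\lambda\varrho^2+2\lambda^\star\log\varrho\big)\le2S^{\star2}k .
\]
The inequality holds because $k$ exceeds the bracket by $\lambda^\star\log\frac{\lambda^\star}{\lambda\varrho^2}-\lambda^\star+\lambda\varrho^2\ge0$. Thus $\Phi(y)\le2\int_0^yS^{\star2}k\,du$. Moreover,
\[
\varrho^2-1-2\log\varrho=(\varrho-1)^2+2(\varrho-1-\log\varrho).
\]
The last term is nonnegative, and it is at least $(1-\varrho)^2$ when $\varrho\le1$. Hence $\Phi\ge\Delta_+^2+2\Delta_-^2$, which gives \eqref{eq:p2}.

Now let $\zeta\le y<\infty$. If $S^\star(\zeta)=0$, then $0\le\Delta(y)\le\Delta(\zeta)$, and both inequalities follow by continuity at $\zeta$. If $S(\zeta)=0<S^\star(\zeta)$, then $\kl(S^\star,S)$ and $\Phi$ tend to infinity at $\zeta$, so both right-hand sides are infinite. \qed

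\paragraph{Proof of \eqref{eq:p3}.}
On $[0,\zeta)$, let $\bar m=\max(S,S^\star)$, $a=-\bar m'/\bar m$ and $b=-m'/m$. Almost everywhere, $(a,b)$ is a permutation of $(\lambda,\lambda^\star)$, since the derivatives of $S$ and $S^\star$ agree almost everywhere on $\{S=S^\star\}$. So $h=(\sqrt a-\sqrt b)^2$. Define $z\in[0,1)$ and $\Psi$ by
\[
(m/\bar m)^2=(1-z)\e^{-z},\qquad\Psi=\bar m^2z^2\e^{-z}.
\]
The map $z\mapsto(1-z)\e^{-z}$ is a decreasing bijection of $[0,1]$ whose derivative is bounded away from zero. Hence $z$ and $\Psi$ are locally absolutely continuous, and $\Psi(0)=0$. Logarithmic differentiation gives $z'=2(b-a)(1-z)/(2-z)$, and then
\[
\Psi'=2\bar m^2\e^{-z}\big[z(1-z)b-za\big],\qquad
2m^2h-\Psi'=2\bar m^2\e^{-z}\big(\sqrt a-(1-z)\sqrt b\big)^2\ge0 .
\]
Therefore $\Psi(u)\le2\int_0^um^2h$ for all $u<\zeta$.

Since $\e^{-z}\ge1-z$, we have $m/\bar m\ge1-z$, that is, $|\Delta|\le\bar mz$. Also, the function $\e^{-z}(1-z+z^2)$ has derivative $-\e^{-z}(1-z)(2-z)\le0$ on $[0,1]$, so it is at least $1/\e$. These two facts give
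\[
\Delta^2\le\e\,\Psi,\qquad\bar m^2\le\e\,(\Psi+m^2)\qquad\text{on }[0,\zeta).
\]
If $y\le U$ and $y<\zeta$, the first inequality proves \eqref{eq:p3}. For any $u\le y$ with $u<\zeta$, we have $|\Delta(y)|\le\bar m(u)$, so the second inequality gives
\[
\Delta(y)^2\le2\e\int_0^um^2h+\e\,m(u)^2 .
\]
If $U<\min(y,\zeta)$, take $u=U$. In the remaining case $\zeta\le\min(y,U)$, and we let $u\uparrow\zeta$. \qed

\subsection{Two perturbations of the truth}\label{app:perturb}

The lower bounds of Theorems \ref{thm:main}, \ref{thm:modulus} and \ref{thm:mle} use the same construction. A \emph{rule} is a measurable map $(A,U):\mathcal X\to\{0,1\}\times[0,\infty]$. We abbreviate $q_{A(x)}(x,U(x))$ to $q_A(x,U)$, and likewise for other functions.

Given a rule and $b\in(0,1)$, let $g^-$ and $g^+$ be the uniform densities on $(U,U+b)$ and $(U+1/b,\,U+1/b+1)$. Define hypotheses $f^\pm$ that agree with $f^\star$, except that
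\[
f^\pm_A(x,y)=\tfrac12f_A^\star(x,y)+\tfrac12\bar F^\star_A(x,U)\,g^\pm(y)\qquad\text{for }y>U(x).
\]
Half of the survivors at time $U$ have their event almost at once under $f^-$, and very late under $f^+$.

Given $X=x$, the three laws of the censored observation in arm $A$ agree on $\{Y^c\le U\}$. The complement has probability $(\bar F_A^\star\bar H^\star_A)(x,U)$ under each of them. On it, the likelihood ratio of $f^\pm$ to $f^\star$ is at least $1/2$. Hence
\begin{equation}\label{eq:cost}
\KL_x(f^\star_A\|f_A^\pm)\le(\log2)\,(\bar F_A^\star\bar H_A^\star)(x,U).
\end{equation}
For $y>U$, the difference $\bar F_A^+(x,y)-\bar F_A^-(x,y)$ tends to $\frac12\bar F^\star_A(x,U)$ as $b\to0$. For $y\le U$ it is zero. Put $d_b(x)=\int[\CATE(f^+,x,y)-\CATE(f^-,x,y)]^2\mu(dy)$. By dominated convergence,
\begin{equation}\label{eq:sep}
\lim_{b\to0}\E\,d_b(X)=\tfrac14\,\E\,q_A(X,U).
\end{equation}
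By the triangle inequality, $\max_\pm\PEHE(f^\pm)\ge\frac14\E\,d_b(X)$. Therefore
\begin{equation}\label{eq:gain}
\liminf_{b\to0}\,\max_\pm\PEHE(f^\pm)\ge\tfrac1{16}\,\E\,q_A(X,U).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Upper bounds.}
The error on the CATE at $(x,y)$ is $\Delta_1-\Delta_0$, where $\Delta_t=\bar F_t-\bar F^\star_t$. Let $I_t=\int_0^y\bar F_t^{\star2}k_t\,du$. If $\Delta_1\ge\Delta_0$, then \eqref{eq:p2} and the Cauchy--Schwarz inequality give
\[
\Delta_1-\Delta_0\le(\Delta_1)_++(\Delta_0)_-\le\sqrt{2I_1}+\sqrt{I_0}\le\sqrt{3(I_0+I_1)} .
\]
The other case is symmetric. If $M<\infty$, then by Fubini's theorem and \eqref{eq:div}, for almost every $x$,
\[
\int I_t\,\mu(dy)=\int_0^\infty\bar\mu\,\bar F_t^{\star2}k_t\,du\le M\int_0^\infty\bar H^\star_t\bar F_t^\star k_t\,du\le M\KL_x(f_t^\star\|f_t).
\]
Hence $K^\star\le3M$. In the same way, \eqref{eq:p1} gives $(\Delta_1-\Delta_0)^2\le2\Delta_0^2+2\Delta_1^2\le\sum_t\int_0^y\bar F^\star_tk_t\,du$, and integration gives $K^\star\le M_0$.

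\paragraph{Lower bound.}
Let $0<M'<M$. The functions $\bar\mu$, $\bar F^\star_t$ and $\bar H^\star_t$ are right-continuous in $u$. So there are an arm $t$, a rational $u$ and a set $E$ of positive probability on which $\bar\mu(u)\bar F^\star_t(x,u)>M'\bar H^\star_t(x,u)$. Take $A=t$, with $U=u$ on $E$ and $U=\infty$ elsewhere. Then $\E\,q_A(X,U)>0$, and \eqref{eq:cost} gives
\[
\ER(f_0^\pm)+\ER(f^\pm_1)\le\frac{\log2}{M'}\,\E\,q_A(X,U).
\]
By \eqref{eq:gain}, $K^\star\ge M'/(16\log2)\ge M'/12$. Let $M'\uparrow M$.

\paragraph{Proof of (a).}
Let $G$ be the censoring survival function. Fix $u$ with $\bar\mu(u)>0$, and $b\in(0,1)$. Consider the laws that put mass $a$ uniformly on $(u,u+b)$ and mass $1-a$ uniformly on $(u+1/b,\,u+1/b+1)$. Take $a=1/2$ for $f_0^\star$ and $f^\star_1$, $a=1/2+s$ for $f_0$, and $a=1/2-s$ for $f_1$. Then $\PEHE(f)\ge4s^2\mu((u+b,u+1/b))$.

In each arm, $\KL(c)=0$ for $c\le u$, and $\KL(c)\le\kl(\frac12,\frac12+s)=-\frac12\log(1-4s^2)$ for all $c$. So $\ER(f_0)+\ER(f_1)\le-G(u)\log(1-4s^2)$. Letting $s\to0$ gives $K^\star\ge\mu((u+b,u+1/b))/G(u)$. This tends to $\bar\mu(u)/G(u)$ as $b\to0$, and the supremum over $u$ is $M_0$.

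\paragraph{Proof of (b).}
Let $\tau$ be the horizon and $a,a'\in(0,1)$. In one arm, choose laws that do not depend on $x$ and satisfy, for $u\le\tau$,
\[
S^\star(u)^2=1-(1-a^2)\frac u\tau,\qquad S(u)^2=1-(1-a'^2)\frac u\tau,\qquad G(u)=S^\star(u)\one\{u<\tau\}.
\]
Since $C\le\tau<\zeta$, \eqref{eq:stopped} gives $\KL_x=\int_0^\tau S^{\star2}k\,du$. The survival functions $S^{\star2}$ and $S^2$ have hazards $2\lambda^\star$ and $2\lambda$, and constant densities on $[0,\tau]$. Applying \eqref{eq:stopped} to them shows that $\KL_x=\frac12\kl(a^2,a'^2)$.

Take $(a,a')=(s,\,s-s^2)$ in arm $0$ and $(a,a')=(s^4,\,2s^2)$ in arm $1$. Then $M=1$. As $s\to0$, we have $\ER(f_0)\sim s^4$, $\ER(f_1)\sim2s^4$ and $\PEHE(f)=(3s^2-s^4)^2\sim9s^4$. The ratio of the PEHE to the sum of the excess risks tends to $3$. \qed

\section{Details for Section \ref{sec:bounds}}\label{app:4}

Let $\mathcal E(x)=\int(\Delta_1-\Delta_0)^2(x,y)\,\mu(dy)\in[0,4]$, so that $\PEHE(f)=\E\,\mathcal E(X)$. Put $m_t=\min(\bar F_t,\bar F^\star_t)$. Integrating \eqref{eq:p3} against $\mu$ gives, for every $x$ and all $U_0,U_1\in[0,\infty]$,
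\begin{equation}\label{eq:master}
\mathcal E(x)\le4\e\sum_t\Big\{\int_0^{U_t}\bar\mu\,m_t^2\,h_t\,du+\frac12\,\bar\mu(U_t)\,m_t(x,U_t)^2\Big\}.
\end{equation}

\subsection{Importance-reweighing}

By right-continuity, the supremum defining $\Gamma^w_\gamma$ may be restricted to rational $u$. In particular $\Gamma^w_\gamma$ is measurable.

\begin{lemma}\label{lem:dual}
If the law of $X$ has no atoms and $\varepsilon>0$, then $\Theta^w(\varepsilon)$ equals
\[
\Pi(\varepsilon)=\sup\big\{\E\,q_A(X,U):\ (A,U)\text{ a rule with }\E[w(X,A)\,r_A(X,U)]\le\varepsilon\big\}.
\]
\end{lemma}

\begin{proof}
Since $q_A\le\gamma wr_A+\Gamma^w_\gamma$, we have $\Pi\le\Theta^w$.

For the converse we use Lyapunov's theorem: an atomless finite measure with values in $\mathbb R^2$ has a convex range \cite[Theorem 5.5]{rudin}. Given two rules, follow the first on a set $E$ and the second on its complement. As $E$ varies, the pairs $(\E[wr_A],\E q_A)$ obtained form a convex set. Hence $\Pi$ is concave on $[0,\infty)$. It is also finite and nondecreasing, so it has a supergradient $\gamma\ge0$ at $\varepsilon$. Every rule therefore satisfies
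\[
\E[q_A-\gamma wr_A]\le\Pi(\varepsilon)-\gamma\varepsilon .
\]
Enumerate $\{0,1\}\times(\mathbb Q_+\cup\{\infty\})$, starting with $(0,\infty)$. Apply the last inequality to the rule that maximizes $q_t-\gamma wr_t$ over the first $j$ pairs, and let $j\to\infty$. Monotone convergence gives $\E\,\Gamma^w_\gamma(X)\le\Pi(\varepsilon)-\gamma\varepsilon$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:modulus}.}
Fix $\gamma\ge0$ and define the measurable times
\begin{equation}\label{eq:stop}
U_t^\gamma(x)=\inf\{u\ge0:\ q_t(x,u)>2\gamma\,w(x,t)\,r_t(x,u)\}.
\end{equation}
At every $u$ in this set, $q_t\le2(q_t-\gamma wr_t)\le2\Gamma^w_\gamma$. By right-continuity,
\begin{equation}\label{eq:atstop}
q_t(x,U_t^\gamma)\le2\,\Gamma^w_\gamma(x).
\end{equation}
For $u<U_t^\gamma$ with $\bar F^\star_t>0$ we have $\bar\mu\bar F^\star_t\le2\gamma w\pi_t\bar H_t^\star$. Since $m_t^2\le\bar F_t^\star(\bar F_t\bar F_t^\star)^{1/2}$, \eqref{eq:div} gives
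\[
\int_0^{U^\gamma_t}\bar\mu\,m_t^2h_t\,du\le2\gamma\,w(x,t)\,\pi_t(x)\Hel_x(f^\star_t,f_t).
\]
Insert the last two displays in \eqref{eq:master} and take expectations:
\[
\PEHE(f)\le8\e\,\big\{\gamma\Hel^w(f)+\E\,\Gamma^w_\gamma(X)\big\}.
\]
The infimum over $\gamma$ gives the upper bounds.

For the lower bound, take a rule with $\E[wr_A]\le\varepsilon$. By \eqref{eq:cost}, $\ER^w(f^\pm)\le\varepsilon$ for every $b$. By \eqref{eq:gain}, the supremum in the theorem is at least $\frac1{16}\E\,q_A(X,U)$. Lemma \ref{lem:dual} concludes the proof. \qed

\subsection{Balanced representation learning}

\paragraph{Proof of Theorem \ref{thm:balance}.}
Use $m_t\le\bar F_t$ in \eqref{eq:master} and take expectations. By Assumption \ref{ass:smooth},
\[
\frac{\PEHE(f)}{4\e}\le\sum_t\int_0^\infty B(u)\Big(\int g_{t,u}\,dP_{t,u}\Big)du+\E\,\mathrm{Tr}(X).
\]
Replacing $P_{t,u}$ by $Q_{t,u}$ changes the inner integral by at most $\IPM_{\mathcal L}(P_{t,u},Q_{t,u})$. Moreover,
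\[
B(u)\int g_{t,u}\,dQ_{t,u}=\E[(v_tr_th_t)(X,u)]\le\E[(v_tr_tk_t)(X,u)].
\]
This proves \eqref{eq:balance}.

For the last statement, fix $\gamma\ge0$ and take $U_t^\gamma$ from \eqref{eq:stop} with $w\equiv1$. Put
\[
U_t=U^\gamma_t\wedge\inf\{u:\bar F_t>2\bar F^\star_t\},\qquad v_t=\frac{\bar\mu\,\bar F_t^2}{r_t}\,\one\{u<U_t\}.
\]
For $u<U_t$ we have $\bar\mu\bar F_t^2\le4q_t\le8\gamma r_t$. Hence $v_t\le8\gamma$ and $P_{t,u}=Q_{t,u}$. By \eqref{eq:div}, $\ER^v(f)\le8\gamma\ER^1(f)$.

It remains to bound the trimming term when $U_t<\infty$. By continuity, $\bar F_t\le2\bar F_t^\star$ at $U_t$. If $U_t=U_t^\gamma$, then \eqref{eq:atstop} gives $\bar\mu(U_t)\bar F_t(x,U_t)^2\le8\Gamma_\gamma(x)$. Otherwise $\bar F_t=2\bar F^\star_t=2\Delta_t$ at $U_t$, and \eqref{eq:p2} and \eqref{eq:div} give
\[
\bar\mu(U_t)\bar F_t(x,U_t)^2\le8\int_0^{U_t}q_tk_t\,du\le16\gamma\,\pi_t(x)\KL_x(f_t^\star\|f_t).
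\]
Thus $\E\,\mathrm{Tr}(X)\le8\,\E\,\Gamma_\gamma(X)+8\gamma\ER^1(f)$. The term in braces in \eqref{eq:balance} is therefore at most $16\{\gamma\ER^1(f)+\E\,\Gamma_\gamma(X)\}$. Take the infimum over $\gamma$. \qed

\subsection{Derivation of the loss}

\paragraph{Proof of Theorem \ref{thm:emp}.}
Fix $f\in\mathcal H$ and let $\ell=\log\frac2{\alpha p(f)}$. Put $R_i(u)=\one\{Y_i^c\ge u\}$ and $N_i(u)=\delta_i\one\{Y_i^c\le u\}$. Write $\lambda_i$, $\lambda_i^\star$, $h_i$ for the functions $\lambda_{T_i}$, $\lambda^\star_{T_i}$, $h_{T_i}$ at $(X_i,\cdot)$. Almost surely, both survival functions are positive at $Y_i^c$, so both hazards are integrable on $[0,Y_i^c]$. Also, $\lambda_i^\star(Y_i^c)>0$ almost surely on $\{\delta_i=1\}$.

\emph{Step 1: a deterministic bound.} Apply the proof of \eqref{eq:balance} to the empirical measure, keeping $h$ in place of $k$. For every choice of $\phi$, $B$ and trimming times,
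\begin{align}\label{eq:step1}
\frac1{4\e n}\sum_i\mathcal E(X_i)\le{}&\frac1n\sum_i\int_0^\infty v_iR_ih_i\,du+\frac1n\sum_i\mathrm{Tr}(X_i)\notag\\
&+\sum_t\int_0^\infty B(u)\IPM_{\mathcal L}(\widehat P_{t,u},\widehat Q_{t,u})\,du .
\end{align}

\emph{Step 2: the weighted likelihood.} We use a weighted form of the Hellinger process argument for counting processes \cite{vdg}. By Assumption \ref{ass:main} and independence across individuals, each process $N_i-\int_0^\cdot R_i\lambda_i^\star\,du$ is an $(\mathcal F_u)$-martingale \cite[Theorem 1.3.1]{fh}. Almost surely no two $N_i$ jump together, since the survival times have densities. Define the nonnegative predictable processes
\[
\xi_i=1+\frac{v_i}W\Big(\sqrt{\lambda_i/\lambda^\star_i}-1\Big),
\]
with $\xi_i=1$ where $\lambda^\star_i=0$. Since $|\xi_i-1|\lambda_i^\star\le\lambda_i+\lambda_i^\star$, the process $\sum_i\int_0^\cdot(\xi_i-1)(dN_i-R_i\lambda_i^\star du)$ is a local martingale. Its stochastic exponential is a nonnegative local martingale, with terminal value
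\[
Z=\prod_i\xi_i(Y^c_i)^{\delta_i}\exp\Big(-\int_0^\infty\frac{v_i}WR_i\big(\sqrt{\lambda_i\lambda_i^\star}-\lambda_i^\star\big)\,du\Big).
\]
So $\E Z\le1$. By concavity of the logarithm, $\log\xi_i\ge\frac{v_i}{2W}\log(\lambda_i/\lambda_i^\star)$ where $\lambda_i^\star>0$. Using $2(\sqrt{\lambda_i\lambda_i^\star}-\lambda^\star_i)=\lambda_i-\lambda_i^\star-h_i$, we obtain
\[
2W\log Z\ge\sum_i\int_0^\infty v_iR_ih_i\,du-n\big(\widehat R^v(f)-\widehat R^v(f^\star)\big).
\]
By Markov's inequality, with probability at least $1-\e^{-\ell}$,
\begin{equation}\label{eq:step2}
\frac1n\sum_i\int_0^\infty v_iR_ih_i\,du\le\widehat R^v(f)-\widehat R^v(f^\star)+\frac{2W\ell}n .
\end{equation}

\emph{Step 3: from the sample to the population.} For $s\in[0,1]$ we have $\e^{-s}\le1-(1-1/\e)s$. Hence $\E\exp(-\mathcal E(X)/4)\le\exp(-(1-1/\e)\PEHE(f)/4)$. By independence and Markov's inequality, with probability at least $1-\e^{-\ell}$,
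\begin{equation}\label{eq:step3}
\PEHE(f)\le\frac{\e}{\e-1}\Big(\frac1n\sum_i\mathcal E(X_i)+\frac{4\ell}n\Big).
\end{equation}

By a union bound, \eqref{eq:step2} and \eqref{eq:step3} hold for all $f\in\mathcal H$ with probability at least $1-\alpha$. Combine them with \eqref{eq:step1} and use $4\e^2/(\e-1)<18$. \qed

\section{Details for Section \ref{sec:mle}}\label{app:5}

\paragraph{Proof of Theorem \ref{thm:mle}(a).}
The Hellinger bound is the classical argument of \cite{bc}, which we recall. Let $D(f)$ be the empirical mean of $L(\cdot,f)-L(\cdot,f^\star)$. For each $f$,
\[
\E\,\e^{-nD(f)/2}=\big(1-\Hel^1(f)/2\big)^n\le\e^{-n\Hel^1(f)/2}.
\]
Summing over $\mathcal H$ gives $\E\exp\{\frac n2(\Hel^1(\hat f)-D(\hat f))\}\le N$. For a fixed $f\in\mathcal H$ we may replace $D(\hat f)$ by the larger quantity $D(f)$. Jensen's inequality then gives $\E\Hel^1(\hat f)\le\ER^1(f)+2(\log N)/n$. The claim follows from Theorem \ref{thm:modulus}, since $\Theta$ is concave and nondecreasing. \qed

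\paragraph{Proof of Theorem \ref{thm:mle}(b).}
Put $\varepsilon=(\log N)/n$, $J=\lfloor\log_2(N-1)\rfloor\ge1$ and $\varepsilon_0=J/(2n)$. Since $2^J\le N\le4^J$, we have $\varepsilon/3\le\varepsilon_0\le\varepsilon$. By concavity, $\Theta(\varepsilon_0)\ge\Theta(\varepsilon)/3$. By Lemma \ref{lem:dual} and \eqref{eq:sep}, there are a rule and a number $b$ with
\[
\E\,r_A(X,U)\le\varepsilon_0,\qquad\E\,d_b(X)\ge0.24\,\Theta(\varepsilon_0).
\]
As $X$ has no atoms, we can split $\mathcal X$ into cells $E_1,\dots,E_J$ with $\E[\one_{E_j}(X)\,r_A(X,U)]\le1/(2n)$. For $\sigma\in\{+,-\}^J$, let $f^\sigma$ equal $f^{\sigma_j}$ on $E_j$. The class $\mathcal H$ consists of $f^\star$ and these $2^J\le N-1$ hypotheses.

For the lower bound we follow Assouad's method \cite{tsybakov}. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The two laws of one observation agree outside the event $\{X\in E_j,\,T=A,\,Y^c>U\}$, which has probability at most $1/(2n)$ under both. The laws of the samples are therefore within $1/2$ in total variation.

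For any estimate of the CATE, the contributions of $E_j$ to its PEHE under $\sigma$ and under $\sigma'$ add up to at least $\frac12\E[\one_{E_j}d_b]$. Their expectations thus add up to at least $\frac14\E[\one_{E_j}d_b]$. Averaging over $\sigma$ and summing over $j$ shows that the maximal risk is at least
\[
\tfrac18\,\E\,d_b(X)\ge0.03\,\Theta(\varepsilon_0)\ge\Theta(\varepsilon)/100 .
\]

For the upper bound, let $\Theta_g$ be the function associated with $g\in\mathcal H$. Replacing $f^\star$ by $g$ changes $q_t$ and $r_t$ only for $t=A$ and $u>U$, and there the new $q_t$ is at most $q_A(x,U)$. So $\Gamma_\gamma(x)$ increases by at most $q_A(x,U)$. By Lemma \ref{lem:dual},
\[
\Theta_g(\varepsilon)\le\Theta(\varepsilon)+\E\,q_A(X,U)\le2\,\Theta(\varepsilon).
\]
Part (a) now gives $\E_g\PEHE_g(\hat f)\le8\e\,\Theta_g(2\varepsilon)\le16\e\,\Theta_g(\varepsilon)\le32\e\,\Theta(\varepsilon)$. \qed

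\end{document}
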